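# Anonymity without Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who wants to stay anonymous would like to randomize, but in a perception game he cannot commit to a lottery. We ask how much this costs him in his best equilibrium, when utility is a material payoff minus a type-independent cost of the observer's belief. For $n$ equally likely types and any continuous, symmetric, quasi-convex cost, we find the exact worst case over all decision problems. When the cost is the relative entropy of the belief about his whole type, the answer is $\ln(1+\frac12+\dots+\frac1n)$, whereas full exposure costs $\ln n$. A pure equilibrium always meets this guarantee.

## 1 Introduction

Since Warner (1965), a standard way to protect private information has been to add noise to one's behavior. Noise protects a person only if observers believe that it was really added. Gradwohl and Smorodinsky (2017) point out the difficulty when they introduce perception games: a decision maker (DM) who is expected to randomize can take his favorite action instead, and the observer, Big Brother (BB), will not notice. They go on to study pooling. We pursue the difficulty itself. How much does an anonymity-seeking DM lose because his lotteries are not credible? Can anything take their place? Consider a variant of their opening example.

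**Example 1.** Alice leans left or right with equal probability and reads one of two blogs. The blog she agrees with is worth $\ln 3$ to her, and the other is worth $0$. BB sees her choice. She suffers a cost equal to the relative entropy of his posterior from his prior, which is at most $\ln 2$.

Since $\ln 3>\ln 2$, in every equilibrium Alice reads her own blog, is exposed, and receives $\ln(3/2)\approx0.41$. If she could commit, she would read the wrong blog with probability $1/4$ and receive $\ln 2\approx0.69$.

Now give Alice independent views on three issues, with a pair of blogs for each, and apply the cost to BB's belief about all three views. There is an equilibrium in which she reads three left blogs or three right blogs, following the majority of her views. Any other selection is perceived as fully identifying. It yields at most $3\ln3-3\ln2$, less than the $2\ln3-\ln2$ she is assured on the path. Her expected payoff is about $0.59$ per issue. On each issue she reads the wrong blog with probability exactly $1/4$, although she never tosses a coin. Her other views supply the noise.

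**Our contribution.** We determine how well joining a crowd can substitute for randomizing. Throughout, utility is a material payoff minus a continuous, type-independent cost $w$ of BB's belief, which is minimized and equal to zero at the prior. The *commitment gap* is the DM's best payoff with commitment minus his payoff in the best perception equilibrium.

Our main result is an exact formula. Suppose that there are $n$ equally likely types and that $w$ is symmetric and quasi-convex. Let $c_j$ be the cost of a belief that is uniform on $j$ types. Then the supremum of the gap over all action sets and material payoffs is

$$\max_{\mu_1\ge\dots\ge\mu_n}\Big\{\sum_{j=1}^n\mu_jc_j-w(\mu)\Big\},$$

where $\mu$ ranges over beliefs. The upper bound is met by a pure equilibrium. A version of it holds for every prior, provided that larger crowds are never more costly. The lower bound comes from a game in which every crowd unravels.

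The answer depends sharply on the cost. With equally likely types:

- For total variation, the worst-case gap is exactly half the cost of full exposure.
- For relative entropy, it is exactly $\ln H_n$, where $H_n=\sum_{j\le n}1/j$, while full exposure costs $\ln n$.
- For an $f$-divergence, it is a vanishing share of the cost of full exposure if and only if $f(x)/x$ is unbounded and slowly varying.

For relative entropy we also bound the gap by $\ln\ln n+o(1)$ under every prior. It follows that, with many independent issues, pure equilibria approach the optimal lottery in the manner of Example 1. Finally, we show that it matters that the whole type is sensitive. If relative entropy is applied to only one attribute of the type, the gap can be almost the entire cost of exposure.

**Related literature.** The model and the notion of anonymity-seeking are due to Gradwohl and Smorodinsky (2017). Chen, Sheffet and Vadhan (2020) ask when a privacy-concerned agent with two types plays randomized response, and they consider both ex ante and interim choices. Their costs depend on the strategy itself, or on an adversary's guess together with the true type. Our benchmark is commitment in the sense of Kamenica and Gentzkow (2011); see Bon et al. (2026) for a persuasion approach to privacy. Eilat, Eliaz and Mu (2021) measure privacy loss by relative entropy. That linking many decisions can relax incentive constraints is known from Jackson and Sonnenschein (2007) and Chakraborty and Harbaugh (2007). We know of no earlier study of the commitment gap in perception games.

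Our upper bound uses a potential in the style of Rosenthal (1973). Konishi, Le Breton and Weber (1997) use such a potential for group formation with positive externalities. Our unraveling game is modeled on the harmonic examples in cost sharing (Moulin and Shenker, 2001; Anshelevich et al., 2008). In that literature an outcome is compared with the best partition of the players. Here the benchmark is a lottery, whose posteriors need not come from any partition and which can outperform all partitions.

The closest quantitative results are in information theory. Under relative entropy, a pure strategy is an entropy-coded quantizer, and on-path incentive constraints are the encoding rule of Chou, Lookabaugh and Gray (1989). The strong functional representation lemma of Li and El Gamal (2018), whose optimal asymptotic constant was found by Li (2026), implies that *some pure strategy* is within $\ln\ln n+O(1)$ of the best lottery. Our rank-dependent cost $\hat w$ has the layered form of the channel simulation divergence of Goc and Flamich (2024). For relative entropy it is at most that divergence plus one nat, which in expectation is the rate achieved by Hill et al. (2026). These works do not consider incentives, and we claim no new result on channel simulation. What is new here is an equilibrium guarantee for a general class of costs, and its exactness for every $n$ in the symmetric case.

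**Organization.** Section 2 defines the commitment gap. Section 3.1 proves the guarantee and Section 3.2 shows that it is exact. Section 3.3 treats relative entropy, and Section 3.4 asks which other costs behave like it. Section 4 concludes.

## 2 Perception Games and Commitment

A perception game consists of a finite type set $T$, a finite action set $A$, a prior $\beta\in\Delta(T)$, and a utility function $u$. We take $n=|T|\ge2$, assume that $\beta$ has full support, and study utilities of the form

$$u(t,a,\mu)=v(t,a)-w(\mu).$$

Here $\mu\in\Delta(T)$ is the belief ascribed to BB and $v$ is an arbitrary material payoff. The cost $w$ is continuous and satisfies $w\ge w(\beta)=0$, so the DM is anonymity-seeking. Logarithms are natural.

A strategy $\sigma$ gives each type a lottery $\sigma_t\in\Delta(A)$. Action $a$ then has probability $P_\sigma(a)=\sum_t\beta(t)\sigma_t(a)$. If this is positive we call $a$ *used* and write $\mu_a^\sigma$ for the posterior that follows it. A perception $\tau$ gives each type a map $\tau_t:A\to\Delta(T)$.

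**Definition 1** (Gradwohl and Smorodinsky, 2017). The pair $(\sigma,\tau)$ is a *perception equilibrium* if $\tau_t(a)=\mu^\sigma_a$ for every $t$ and every used $a$, and each $\sigma_t$ is supported on maximizers of $a\mapsto u(t,a,\tau_t(a))$.

By their Proposition 1, an equilibrium exists whenever $u$ is continuous in the belief.

### 2.1 The commitment gap

When BB knows the strategy, the DM's expected material payoff and total payoff are

$$V(\sigma)=\sum_{t,a}\beta(t)\sigma_t(a)v(t,a),\qquad W(\sigma)=V(\sigma)-\sum_aP_\sigma(a)\,w(\mu_a^\sigma).$$

Sums involving posteriors run over used actions.

**Definition 2.** The *commitment gap* of a game is $\max_\sigma W(\sigma)$ minus the supremum of $W$ over equilibrium strategies. The *worst-case gap* $\Gamma(\beta,w)$ is the supremum of the commitment gap over all finite $A$ and all $v$.

There is little room for lotteries in equilibrium. If types $t$ and $t'$ both use actions $a$ and $b$, then $v(t,a)-v(t,b)=v(t',a)-v(t',b)$, which fails for generic $v$. On the other hand, every type can take his favorite action and pay at most $\max w$. Hence $\Gamma\le\max w$, and the question is how far below this trivial bound the gap lies.

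### 2.2 Safety in numbers

For nonempty $S\subseteq T$, let $\beta_S$ be the prior conditioned on $S$. Thus $w(\beta_S)$ is the cost of being known to belong to the crowd $S$.

**Assumption 1.** If $\beta(S)\le\beta(S')$, then $w(\beta_S)\ge w(\beta_{S'})$.

Two broad classes of costs satisfy this assumption.

- *$f$-divergences, under any prior.* Here $w(\mu)=\sum_t\beta(t)f(\mu(t)/\beta(t))$, where $f$ is continuous and convex on $[0,\infty)$ and $f(1)=0$. Adding a multiple of $x-1$ to $f$ leaves $w$ unchanged, so we normalize $f(0)=0$. Then $L(x)=f(x)/x$ is nondecreasing and $w(\beta_S)=L(1/\beta(S))$.
- *Symmetric quasi-convex costs, under the uniform prior.* Symmetric means invariant under permutations of $T$. The uniform belief on $j+1$ types is an average of uniform beliefs on $j$ types, so it costs no more than they do.

## 3 Commitment and Privacy

### 3.1 Privacy and crowds

We begin by extending the cost of a crowd to all sizes. Let

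$$c(s)=\max\{w(\beta_S):\beta(S)\ge s\}\quad\text{for }0<s\le1,\qquad c(0)=\max w.$$

The function $c$ is nonincreasing, and Assumption 1 gives $c(\beta(S))=w(\beta_S)$.

Given a belief $\mu$, list the types in decreasing order of $\mu(t)/\beta(t)$. In that order, assign them consecutive subintervals of $(0,1]$, with type $t$ receiving length $\beta(t)$. Let $r_\mu$ equal $\mu(t)/\beta(t)$ on the interval of $t$. This is a nonincreasing probability density.

**Definition 3.** The *rank-dependent cost* of $\mu$ is $\hat w(\mu)=\int_0^1r_\mu(s)\,c(s)\,ds$.

Roughly, each type is charged as though his crowd consisted of himself and the types ranked ahead of him. The first theorem says that a DM with cost $w$ and no commitment can do as well as a DM with cost $\hat w$ and full commitment.

**Theorem 1.** *Under Assumption 1, for every $A$ and $v$ there is a perception equilibrium $(\sigma^*,\tau)$, with $\sigma^*$ pure and $\tau$ common to all types, such that for every strategy $\sigma$,*

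$$W(\sigma^*)\ \ge\ V(\sigma)-\sum_aP_\sigma(a)\,\hat w(\mu_a^\sigma).$$

*In particular, $\Gamma(\beta,w)\le\max_\mu\{\hat w(\mu)-w(\mu)\}$.*

The idea is to maximize a potential. Comparing the maximizer with a move by one type shows that it is an equilibrium. Comparing it with a move by a whole set of types limits what any crowd could gain. Every posterior is a mixture of nested crowds, so this also limits what any lottery could gain.

**Proof.** Let $G(s)=\int_0^sc$. Since $c$ is nonincreasing, $G$ is concave and

$$G(y)\le G(s)+c(s)(y-s)\qquad\text{for all }s,y\in[0,1].\tag{1}$$

As $G(0)=0$, we also have $G(x+y)\le G(x)+G(y)$ for $x,y\ge0$ with $x+y\le1$. Define

$$\Phi(\sigma)=V(\sigma)-\sum_{a\in A}G(P_\sigma(a)).$$

This is a continuous convex function on a product of simplices, so some pure strategy $\sigma^*$ maximizes it. Let $a_t$ be the action of type $t$ under $\sigma^*$, let $S_a=\{t:a_t=a\}$, and let $p_a=\beta(S_a)$.

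Set $\tau_t(a)=\beta_{S_a}$ for used actions. For all other actions, let $\tau_t(a)$ be one fixed maximizer of $w$. Then $w(\tau_t(a))=c(p_a)$ for every $a$, and type $t$ receives

$$\pi_t=v(t,a_t)-c(p_{a_t}).$$

*Moving one type.* Let $\sigma'$ move type $t$ to an action $a\ne a_t$. Applying (1) at $p_a$ and at $p_{a_t}$ gives

$$0\ge\Phi(\sigma')-\Phi(\sigma^*)\ge\beta(t)\,[\,v(t,a)-c(p_a)-\pi_t\,].$$

So $(\sigma^*,\tau)$ is a perception equilibrium.

*Moving a set of types.* Fix $S\subseteq T$ and $a\in A$, and let $\sigma'$ send every type in $S$ to $a$. Put $x_b=\beta(S\cap S_b)$. Under $\sigma'$, action $b\ne a$ has probability $p_b-x_b$, and action $a$ has probability $p_a-x_a+\beta(S)$. Subadditivity and then (1) give

$$\sum_bG(P_{\sigma'}(b))\le G(\beta(S))+\sum_bG(p_b-x_b)\le G(\beta(S))+\sum_bG(p_b)-\sum_{t\in S}\beta(t)\,c(p_{a_t}).$$

The material payoff changes by $\sum_{t\in S}\beta(t)[v(t,a)-v(t,a_t)]$. Since $\Phi(\sigma')\le\Phi(\sigma^*)$, we obtain

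$$\sum_{t\in S}\beta(t)\,[v(t,a)-\pi_t]\le G(\beta(S)).\tag{2}$$

*From crowds to posteriors.* Given $\mu$, apply (2) to $S^z=\{t:\mu(t)/\beta(t)>z\}$ and integrate over $z>0$. On the left, type $t$ receives total weight $\mu(t)$. On the right, $G(\beta(S^z))=\int_0^1c(s)\mathbf 1\{r_\mu(s)>z\}\,ds$, whose integral over $z$ is $\hat w(\mu)$. Hence

$$\sum_t\mu(t)\,[v(t,a)-\pi_t]\le\hat w(\mu)\qquad\text{for all }a\text{ and }\mu.$$

Finally, take $\mu=\mu_a^\sigma$, multiply by $P_\sigma(a)$, and sum over $a$. The left side becomes $V(\sigma)-\sum_t\beta(t)\pi_t=V(\sigma)-W(\sigma^*)$. ∎

### 3.2 Privacy and unraveling

Theorem 1 considers one particular equilibrium. Could another one, perhaps mixed or supported by type-dependent perceptions, give a better guarantee? In the symmetric case it cannot.

Let $\beta$ be uniform, and let $c_j$ be the cost of a uniform belief on $j$ types. If $\mu_1\ge\dots\ge\mu_n$ are the entries of $\mu$, then on $(\frac{j-1}n,\frac jn]$ we have $c=c_j$ and $r_\mu=n\mu_j$. Therefore $\hat w(\mu)=\sum_j\mu_jc_j$.

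**Theorem 2.** *If $\beta$ is uniform and $w$ is symmetric and quasi-convex, then*

$$\Gamma(\beta,w)=\max_{\mu_1\ge\dots\ge\mu_n}\Big\{\sum_{j=1}^n\mu_jc_j-w(\mu)\Big\}.$$

*For every $\varepsilon>0$, a gap of at least $\Gamma(\beta,w)-\varepsilon$ occurs in a game with $n$ actions whose only equilibrium strategy is fully separating.*

In the game below, the $j$th most eager type is willing to take an action only if it hides him in a crowd of more than $j$. The least eager member of any crowd therefore leaves it.

**Proof.** The upper bound is Theorem 1. For the lower bound we use two consequences of symmetry and quasi-convexity. First, $\max w=c_1$, since every belief is a mixture of point masses. Second, if $\mu$ is supported within a set of $j$ types, then $w(\mu)\ge c_j$. Indeed, the uniform belief on that set is an average of permutations of $\mu$.

Let $T=A=\mathbb Z_n$. Type $t$ has *rank* $j\in\{1,\dots,n\}$ at action $a$ if $t\equiv a+j-1\pmod n$. Set

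$$v(t,a)=\begin{cases}c_1+\varepsilon&\text{if the rank is }1,\\ c_j&\text{if the rank is }j\ge2.\end{cases}$$

Consider any equilibrium. Whatever his perception, type $t$ obtains at least $\varepsilon$ by choosing $a=t$. Let $a$ be a used action, and let $j$ be the largest rank among the types who take it with positive probability. The posterior at $a$ is supported on ranks $1,\dots,j$, so it costs at least $c_j$. If $j\ge2$, the type of rank $j$ obtains at most $0$ from $a$, a contradiction. Hence each type $t$ chooses $a=t$, and the equilibrium payoff is $\varepsilon$.

Now fix a belief with $\mu_1\ge\dots\ge\mu_n$. Let each type choose, with probability $\mu_j$, the action at which he has rank $j$. Every posterior is a rotation of $\mu$, so this strategy has payoff at least $\sum_j\mu_jc_j-w(\mu)$. Maximizing over $\mu$ completes the proof. ∎

Gradwohl and Smorodinsky obtain full separation as the unique equilibrium when most types are indifferent to privacy. In the game above all types care equally, and the unraveling is driven by their material payoffs.

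**Example 2.** Let $w(\mu)=\frac12\|\mu-\beta\|_1$ be total variation. For two equally likely types this is, up to scale, the cost in Gradwohl and Smorodinsky's blog example. Under any prior, $0\le c(s)\le1-s$ for $s>0$, so

$$\hat w(\mu)-\int_0^1c=\int_0^1(r_\mu-1)\,c\le\int_0^1(r_\mu-1)^+=w(\mu),$$

with equality at $\mu=\beta$. Thus $\Gamma\le1/2$ for every prior. For the uniform prior, Theorem 2 gives $\Gamma=\frac1n\sum_j(1-\frac jn)=\frac{n-1}{2n}$. This is exactly half the cost $c_1$ of full exposure.

### 3.3 Privacy and relative entropy

We return to the cost in Example 1, $w(\mu)=\sum_t\mu(t)\ln(\mu(t)/\beta(t))$. Its expectation under a strategy is the mutual information between type and action.

**Theorem 3.** *Let $w$ be relative entropy.*

1. *If $\beta$ is uniform, then $\Gamma(\beta,w)=\ln H_n$.*
2. *For every $\beta$, $A$ and $v$, the pure equilibrium of Theorem 1 satisfies*

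$$\max_\sigma W(\sigma)-W(\sigma^*)\le\ln\ln n+\frac2{\sqrt{\ln n}}.$$

Since $H_n\ge\ln n$, the uniform prior is the worst one up to an additive $o(1)$. The double logarithm arises because the gap is bounded by the entropy of the logarithm of a rank, which ranges over an interval of length about $\ln n$.

**Proof.** For part 1, we have $c_j=\ln(n/j)$. By Jensen's inequality,

$$\sum_j\mu_jc_j-w(\mu)=\sum_j\mu_j\ln\frac1{j\mu_j}\le\ln H_n,$$

with equality at $\mu_j=1/(jH_n)$. Apply Theorem 2.

For part 2, fix $\sigma$ and abbreviate $\mu_a=\mu_a^\sigma$ and $r_a=r_{\mu_a}$. Draw $(t,a)$ according to $\beta$ and $\sigma$. Then draw $Y$ uniformly from the interval assigned to $t$ in the definition of $r_a$. Given $a$, the variable $Y$ has density $r_a$. Hence $X=\ln(1/Y)$ has conditional density $g_a(x)=e^{-x}r_a(e^{-x})$ on $[0,\infty)$.

We have $c(s)\le\ln(1/s)$ and $w(\mu_a)=\mathbb E[\ln r_a(Y)\mid a]$. For any positive density $q$ on $[0,\infty)$, it follows that

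$$\hat w(\mu_a)-w(\mu_a)\le\mathbb E[-\ln g_a(X)\mid a]\le\mathbb E[-\ln q(X)\mid a],$$

where the last step is the nonnegativity of relative entropy. By Theorem 1, $W(\sigma)-W(\sigma^*)\le\mathbb E[-\ln q(X)]$.

Put $\ell=\ln n$. The interval of $t$ has length $\beta(t)$, so $\Pr(Y\le y\mid t,a)\le y/\beta(t)$. Averaging gives $\Pr(Y\le y)\le ny$. Thus $\Pr(X\ge\ell+x)\le e^{-x}$, and $\mathbb E(X-\ell)^+\le1$. Choose

$$q(x)=\frac{\exp\big(-(x-\ell)^+/\sqrt\ell\big)}{\ell+\sqrt\ell}.$$

Then $\mathbb E[-\ln q(X)]\le\ln(\ell+\sqrt\ell)+1/\sqrt\ell\le\ln\ell+2/\sqrt\ell$. ∎

We can now generalize Alice's three-issue equilibrium. Fix a game with relative-entropy cost, and let $W^{\rm com}=\max_\sigma W(\sigma)$. Its *$k$-issue version* has types $T^k$, the product prior, actions $A^k$, and material payoff $\sum_iv(t_i,a_i)$. The cost is the relative entropy of BB's belief on $T^k$. The *average behavior* of a $k$-issue strategy is the one-issue strategy

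$$\bar\sigma_t(a)=\frac1k\sum_{i=1}^k\Pr(a_i=a\mid t_i=t).$$

**Corollary 1.** *The $k$-issue versions have pure perception equilibria whose payoff per issue is at least $W^{\rm com}-O((\ln k)/k)$. As $k\to\infty$, every limit point of their average behavior is an optimal commitment strategy of the one-issue game.*

**Proof.** Using an optimal strategy independently on each issue yields $kW^{\rm com}$. Theorem 3, with $n^k$ types, gives the first claim.

For the second, independence of the $t_i$ implies that the mutual information between the type vector and the action vector is at least $\sum_iI(t_i;a_i)$. Mutual information is convex in the channel, so this sum is at least $k$ times the mutual information under $\bar\sigma$. The payoff per issue is therefore at most $W(\bar\sigma)$. Hence $W(\bar\sigma)\to W^{\rm com}$, and continuity of $W$ finishes the proof. ∎

In Example 1 the optimal commitment is unique. Let $p$ be the probability of reading the wrong blog, and let $h$ be binary entropy. Fano's inequality gives $W\le(1-p)\ln3+h(p)-\ln2\le\ln2$. Equality requires each used blog to be wrong with conditional probability $1/4$, which determines the strategy. So Alice's average behavior in these pure equilibria converges to randomized response.

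### 3.4 When is commitment nearly worthless?

Under total variation the worst-case gap is half the cost of exposure, while under relative entropy it is a vanishing share. The next theorem locates the boundary among $f$-divergences. Fix a non-affine $f$, normalized as in Section 2.2, and let $\Gamma_n$ be the worst-case gap for $n$ equally likely types. Full exposure costs $L(n)=f(n)/n$, which is positive for large $n$.

**Theorem 4.** *We have $\Gamma_n/L(n)\to0$ if and only if $L(x)\to\infty$ and $L(2x)/L(x)\to1$ as $x\to\infty$.*

In words, exposure must become arbitrarily costly, and hiding with one other type must remove only a negligible share of that cost. The proof is in Appendix A.

Outside this class, the costs of crowds do not determine the gap. Consider the Rényi divergences

$$w_\alpha(\mu)=\frac1{\alpha-1}\ln\sum_t\mu(t)^\alpha\beta(t)^{1-\alpha},\qquad\alpha>0,\ \alpha\ne1.$$

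Each has $w_\alpha(\beta_S)=\ln(1/\beta(S))$, as does their limit at $\alpha=1$, relative entropy. Yet the gap changes order at that limit.

**Proposition 1.** *If $\alpha>1$, then $\Gamma(\beta,w_\alpha)\le\alpha/(\alpha-1)$ for every prior. If $0<\alpha<1$, $\beta$ is uniform and $n\ge3$, then*

$$\Gamma(\beta,w_\alpha)\ge\ln n-\frac\alpha{1-\alpha}\ln\ln n-1.$$

This proof is also in Appendix A.

Finally, suppose that only part of the type is sensitive. The cost below is convex, is minimized at the prior, and is maximized at every point mass. The DM is thus both anonymity-seeking and identification-averse in the sense of Gradwohl and Smorodinsky. But Assumption 1 fails, because a large crowd offers no protection when all its members share the same secret.

**Theorem 5.** *For every $m\ge3$ there is a game with the following properties. Types are uniformly distributed pairs $(x,b)$, where $x$ takes $m$ values. The cost is the relative entropy of the belief about $x$ alone, so its maximum is $\ln m$. The commitment gap is at least $\ln m-\ln\ln m-2$.*

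With commitment, the DM can act on the harmless coordinate $b$ and reveal nothing. Without it, actions are taken mostly by types whose secrets draw them there.

**Proof.** Let $k=\lfloor\ln m\rfloor$, let $A$ be the collection of $k$-element subsets of $\{1,\dots,m\}$, and let $T=\{1,\dots,m\}\times A$. Set

$$v((x,b),a)=\begin{cases}1/4&\text{if }x\in a,\\0&\text{if }x\notin a\text{ and }a=b,\\-\ln m&\text{otherwise.}\end{cases}$$

The strategy $a=b$ reveals nothing about $x$, so commitment yields at least $0$.

Consider any equilibrium. Every type can secure $1/4-\ln m$, so no type uses an action that falls under the third case. Call $(x,b)$ *hidden* if $x\notin b$ and this type plays $b$ with positive probability.

We claim that each $(k+1)$-element set $K$ contains at most one $x$ for which $(x,K\setminus\{x\})$ is hidden. Suppose that $x\ne x'$ both have this property. Then $b=K\setminus\{x\}$ and $b'=K\setminus\{x'\}$ are both used, so all types agree on their privacy costs, say $d$ and $d'$. Since $x\in b'$ and $x'\in b$, optimality requires $-d\ge1/4-d'$ and $-d'\ge1/4-d$. Adding these gives a contradiction.

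The types with $x\notin b$ split into groups of size $k+1$ according to $b\cup\{x\}$. By the claim, $\Pr(x\notin a)\le1/(k+1)$. Conditioning on whether $x\in a$, we bound the conditional entropy of the secret:

$$H(x\mid a)\le\ln2+\ln k+\frac{\ln m}{k+1}\le\ln2+\ln\ln m+1.$$

The expected privacy cost is $\ln m-H(x\mid a)$, and the material payoff is at most $1/4$. As $\ln2+1+1/4<2$, the bound follows. ∎

This game has at most $m^{k+1}$ types. If relative entropy were applied to the whole type, Theorem 3 would bound its gap by $O(\ln\ln m)$.

## 4 Concluding Remarks

A device that verifiably adds noise to a person's behavior gives him commitment. In the symmetric setting of Theorem 2, we have found the most that such a device can add to his best equilibrium payoff. When he measures leakage by relative entropy and his whole type is sensitive, this amount is small compared with the cost of exposure once types are numerous. When he protects a single attribute, the device can be worth nearly the full cost of exposure.

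### 4.1 Scope and open questions

Our guarantees are ex ante and concern a well-chosen equilibrium. Other equilibria can be much worse. In the $k$-issue version of Example 1, for instance, full separation remains an equilibrium for every $k$.

For a given non-uniform prior we prove only upper bounds. In particular, we do not know whether $\ln H_n$ bounds the relative-entropy gap for every prior on $n$ types, without the $o(1)$ term. Type-dependent costs, which perception games allow, are also outside our analysis.

## Appendix A: Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** The function $L$ is continuous and nondecreasing on $(0,\infty)$, and $L(1)=0$. Moreover, $L(x_0)>0$ for some $x_0>1$. Otherwise the convex function $f$ would vanish at $0$ and on $[1,\infty)$, and hence everywhere. By Theorem 2,

$$\Gamma_n=\max_{\mu_1\ge\dots\ge\mu_n}\ \sum_{j:\,\mu_j>0}\mu_j\,[L(n/j)-L(n\mu_j)].\tag{3}$$

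Every summand is nonnegative, because $\mu_j\le1/j$.

Suppose first that $\Gamma_n/L(n)\to0$. Taking $\mu$ uniform gives $\Gamma_n\ge\lfloor n/x_0\rfloor L(x_0)/n$, which has a positive limit. Hence $L(n)\to\infty$. Taking $\mu_1=1/2$ and the other entries equal gives $\Gamma_n\ge\frac12[L(n)-L(n/2)]$. Hence $L(2n)/L(n)\to1$ along the integers. For large real $x$,

$$1\le\frac{L(2x)}{L(x)}\le\frac{L(4\lfloor x\rfloor)}{L(\lfloor x\rfloor)},$$

and the right side tends to $1$.

Conversely, suppose that $L(x)\to\infty$ and $L(2x)/L(x)\to1$. Fix a positive integer $M$. For large $n$, choose $1<x_1<\dots<x_M=n$ with $L(x_i)=iL(n)/M$, and put $x_{M+1}=\infty$. As $n\to\infty$ we have $x_1\to\infty$. For $i<M$ the ratio $L(x_{i+1})/L(x_i)$ equals $1+1/i$, whereas $L(2^kx)/L(x)\to1$ for each fixed $k$. Therefore $x_i/x_{i+1}\to0$.

Given a sorted belief $\mu$, draw $j$ with probability $\mu_j$, and set $Z=n/j$ and $R=n\mu_j$. Then $R\le Z\le n$, and the sum in (3) is $\mathbb E[L(Z)-L(R)]$. Let $N$ count the indices $i\le M$ with $R<x_i\le Z$. By the choice of the $x_i$,

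$$L(Z)-\max\{L(R),0\}\le\frac{L(n)}M(1+N).$$

The expected negative part of $L(R)$ is $\frac1n\sum_j\max\{-f(n\mu_j),0\}$, which is at most $\max_{[0,1]}|f|$.

At most $n/x_{i+1}$ values of $j$ have $Z\ge x_{i+1}$, and each of them with $R<x_i$ has probability below $x_i/n$. Thus

$$\Pr(R<x_i\le Z)\le\Pr(x_i\le Z<x_{i+1})+\frac{x_i}{x_{i+1}}.$$

The events on the right are disjoint, so $\mathbb EN\le1+\sum_{i<M}x_i/x_{i+1}=1+o(1)$, uniformly in $\mu$. It follows that $\limsup_n\Gamma_n/L(n)\le2/M$. Since $M$ was arbitrary, the limit is $0$. ∎

**Proof of Proposition 1.** Assumption 1 holds, and $c(s)\le\ln(1/s)$.

Let $\alpha>1$ and put $p=\alpha/(\alpha-1)$. Fix $\mu$ and let $Y$ have density $r_\mu$. Since $\int_0^1r_\mu^\alpha=e^{(\alpha-1)w_\alpha(\mu)}$, Hölder's inequality gives

$$\Pr(Y\le y)\le\big(y\,e^{w_\alpha(\mu)}\big)^{1/p}.$$

Hence $\Pr(\ln(1/Y)\ge w_\alpha(\mu)+x)\le e^{-x/p}$ for $x\ge0$. Integrating gives $\hat w_\alpha(\mu)\le\mathbb E\ln(1/Y)\le w_\alpha(\mu)+p$. Apply Theorem 1.

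Now let $\alpha<1$ and let $\beta$ be uniform. The cost is symmetric. It is also quasi-convex, being a decreasing function of the concave function $\sum_t\mu(t)^\alpha$. Put $\delta=1/\ln n$, and let $\mu$ be the mixture of a point mass, with weight $1-\delta$, and of $\beta$, with weight $\delta$. Then $\hat w_\alpha(\mu)\ge(1-\delta)\ln n=\ln n-1$. Since $\mu\ge\delta\beta$, we also have $w_\alpha(\mu)\le\frac\alpha{1-\alpha}\ln(1/\delta)$. Apply Theorem 2. ∎
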